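# Memory Limits of Exact Unitary-Input Re-Uploading

Claude

*Autonomous unpublished manuscript*

## Abstract

A unitary-input re-uploading circuit queries an unknown $U\in\mathrm U(N)$ between fixed gates. Without ancillas its depth is algebraically rigid. With a large quantum memory rigidity fails, and $U$ can even be inverted exactly. We study how much memory this takes. Our protocols make an arbitrary but bounded number of forward, uncontrolled queries. They may measure, reset, and adapt to a classical record, and they keep a quantum memory of dimension $m$ beside the queried register. We prove three main results. First, if $N\ge 2m^5$, depth remains rigid: after $L$ queries, the probability of some complete measurement record has genuine balanced degree exactly $L$. Second, in the same range, the only unitary transformations of an $N$-level system that can be implemented deterministically and exactly are the ancilla-free words $W_LU\cdots UW_0$. Hence, for $n\ge2$, deterministic exact inversion, transposition, or complex conjugation of an unknown $n$-qubit unitary needs at least $n/5$ memory qubits, however many queries are allowed. The classification also says that the word length equals the number of queries, and in this form it fails with $n$ memory qubits. Third, a measurement-free circuit that conjugates $U$ exactly with the minimal number $2^n-1$ of queries needs at least $2^{n+1}-4n$ ancilla qubits, while $2^{n+1}$ suffice. The first two results rest on a theorem about generic compressions of injective block matrices.

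## Problem and model

Data re-uploading builds a function of an input by inserting that input repeatedly between trainable gates [1, 2]. Yaghubi Rad and Dunjko [3] considered the case in which the input is an unknown unitary, through the raw model

$$f_{L,W}(U)=|\langle0|W_LU\cdots W_1UW_0|0\rangle|^2 .$$

They proved that $f_{L,W}$ always has genuine balanced degree $L$: the unitary relations never cancel an upload.

With enough memory such cancellations do occur, and they are what make exact transformations of black-box unitaries possible. Applying $U$ to every factor of an antisymmetric state of $N$ registers produces only the phase $\det U$. The same mechanism gives $\overline U$ from $N-1$ queries [4], which is optimal [5]. Deterministic exact inversion was found for qubits in [6] and in every dimension in [7], and its query cost is now known to be $N^2+1$ for $N\ge3$ [8, 9]. The circuits of [7] and [9] use $O(N\log N)$ and $\Theta(N^2)$ qubits, respectively. Approximate inversion, near the identity or with high probability over random gates, needs no ancilla at all [10, 11].

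Much less is known about the memory that is necessary. A winding number excludes ancilla-free words that invert on the whole group [11]. The topological arguments of [12] constrain the target and the query count. The memory bounds of [13] concern many output copies at a fixed number of queries. We know of no earlier memory bound for exact inversion that grows with $N$ and holds for every number of queries. We prove one in the following model, where classical storage is free, as in [14].

**Definition 1.** A *protocol with memory $m$* on $\mathbb C^D$ is a finite rooted tree. The root and the leaves carry the space $\mathbb C^D$. Every other vertex is a *query vertex*: it carries $\mathbb C^N\otimes\mathbb C^m$, and $U\otimes I_m$ is applied there. Each edge carries a linear map, independent of $U$, between the spaces at its ends. The maps leaving any non-leaf vertex satisfy $\sum K^\dagger K=I$. A *record* $\alpha$ is a path from the root to a leaf. If it contains $L$ query vertices, it has *length* $L$ and operator

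$$A_\alpha(U)=K_L(U\otimes I_m)K_{L-1}\cdots K_1(U\otimes I_m)K_0. \tag{1}$$

The record is *possible* if $A_\alpha\not\equiv0$. The protocol *implements* a map $\Phi:\mathrm U(N)\to\mathrm U(D)$ if

$$\sum_\alpha A_\alpha(U)\,\sigma\,A_\alpha(U)^\dagger=\Phi(U)\,\sigma\,\Phi(U)^\dagger\quad\text{for all }U\text{ and all states }\sigma. \tag{2}$$

Implementation thus always means deterministic exact implementation, and $\Phi$ matters only up to a phase. The model includes randomness, feed-forward, discarding, fresh ancillas, and arbitrary finite workspace between queries. Only the quantum memory that lasts across a query is charged. For $D=1$, a protocol prepares a state and finally measures everything, and the record $\alpha$ has probability $p_\alpha=|A_\alpha|^2$. The raw model gives such a probability with $m=1$.

Each $A_\alpha$ is a homogeneous polynomial, so it can be evaluated at any complex matrix $Z$. Since $\mathrm U(N)$ is Zariski dense, polynomial identities on $\mathrm U(N)$ hold for all $Z$. Our method is to evaluate a protocol at singular matrices of a suitable rank. Throughout, vector spaces are complex and finite-dimensional, and *generic* means on a nonempty Zariski-open set.

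## Compression geometry of one layer

Write a matrix of rank $r$ as $Z=uv$, with $u\in\mathbb C^{N\times r}$ and $v\in\mathbb C^{r\times N}$. A gate $W$ between two queries to $Z$ acts through its *compression*

$$W[v,u]=(v\otimes I)\,W\,(u\otimes I).$$

For an invertible gate without memory, the rank-one compression is a generically nonzero scalar. With memory this fails. Take $N$ even and $W=\sum_{k=1}^3(\sigma_k\otimes I_{N/2})\otimes S_k$, where $\sigma_k$ are the Pauli matrices and $S_k$ the antisymmetric spin-one matrices. Then $W$ has eigenvalues $1$ and $-2$, but every rank-one compression is an antisymmetric $3\times3$ matrix and hence singular. Raising the rank removes all such examples.

**Theorem 2 (Generic compression).** *Let $W:\mathbb C^N\otimes\mathbb C^m\to\mathbb C^N\otimes Y$ be injective, with $Y$ of any finite dimension. If $m^3\le r\le N-m^5$, then*

$$W[v,u]:\mathbb C^r\otimes\mathbb C^m\to\mathbb C^r\otimes Y$$

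*is injective for generic $(u,v)$.*

The proof borrows two ideas from invariant theory. One is concavity of generic ranks, used by Derksen and Makam for blow-ups of matrix spaces [15]. The other is dimension counting over subspaces, as in effective global generation on quiver moduli [16]. Those results do not apply directly, because the blocks of $W[v,u]$ are not independent generic matrices.

For a linear map $T:X\to\mathbb C^N\otimes Y$, define its *profile* by

$$\rho_T(j)=\max_{v\in\mathbb C^{j\times N}}\operatorname{rank}\,(v\otimes I)T,\qquad 0\le j\le N .$$

For a subspace $S'\subseteq Y$, let $T^{S'}:X\to\mathbb C^N\otimes(Y/S')$ be the induced map. The parameters $s,e,\Delta$ below are nonnegative integers.

**Lemma 1 (Profiles).**

1. *We have $\rho_T(0)=0$ and $\rho_T(N)=\operatorname{rank}T$. The increments of $\rho_T$ are nonnegative and nonincreasing.*
2. *If $\operatorname{rank}T\ge Ns-\Delta$, then $\rho_T(j)\ge js$ for $j\le N-\Delta$.*
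3. *If $\rho_T(j+1)-\rho_T(j)=\rho_T(j+2)-\rho_T(j+1)=s$, then some $s$-dimensional $S'\subseteq Y$ satisfies $\operatorname{rank}T^{S'}\le\rho_T(j)$.*

*Proof.* Let $R(v)\subseteq X^*$ be the row space of $(v\otimes I)T$. It is the sum of the spaces $R(v_i)$ over the rows $v_i$ of $v$.

(1) For generic rows $v_1,\dots,v_N$, every subfamily attains the maximal rank. So $\rho_T(j+1)-\rho_T(j)$ is the dimension of $R(v_{j+1})$ modulo $R(v_1,\dots,v_j)$. This is at most its dimension modulo $R(v_1,\dots,v_{j-1})$, which is $\rho_T(j)-\rho_T(j-1)$. The remaining assertions are immediate.

(2) If $\rho_T(j)\le js-1$, then the $j$-th increment and all later ones are at most $s-1$. This gives $\rho_T(N)\le Ns-(N-j)-1<Ns-\Delta$, a contradiction.

(3) Fix a generic $v$ with $j$ rows. For a row vector $w$, define

$$t_w:Y^*\to X^*/R(v),\qquad t_w(\mu)=(w\otimes\mu)T .$$

For generic $(w,w')$, the maps $t_w$, $t_{w'}$ and $t_{w+w'}=t_w+t_{w'}$ all have rank $s$. The images of the first two span a space of dimension $2s$, so they are independent. Hence $\ker t_{w+w'}=\ker t_w\cap\ker t_{w'}$. All three kernels have codimension $s$, so they coincide.

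Fix a generic $w$ and write $\ker t_w$ as the annihilator of an $s$-dimensional subspace $S'$. Then $t_{w'}$ vanishes on this annihilator for generic $w'$, hence for all $w'$. So the row space of $T^{S'}$ lies in $R(v)$. $\square$

**Lemma 2 (Small excess).** *Let $s\ge1$ and $\operatorname{rank}T\ge Ns-\Delta$. Suppose that, for some $j_0>e$,*

$$\rho_T(j_0)\le j_0s+e\qquad\text{and}\qquad j_0+2(e+1)(s+1)\le N-\Delta .$$

*Then some $s$-dimensional $S'\subseteq Y$ satisfies $\operatorname{rank}T^{S'}\le e$.*

*Proof.* The excess $\varepsilon(j)=\rho_T(j)-js$ is concave and integer-valued, with $\varepsilon(0)=0$ and $\varepsilon(N)\ge-\Delta$. Since $\varepsilon(j_0)<j_0$, its $j_0$-th increment is at most $0$. Thus $\varepsilon(j)\le e$ for $j\ge j_0$.

Put $j_1=N-\Delta-e$, so that $j_1>j_0$. If the $j_1$-th increment were negative, we would have

$$\varepsilon(N)\le e-(N-j_1+1)=-\Delta-1,$$

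which is false. So $\varepsilon$ is nondecreasing on $[0,j_1]$, and therefore $\varepsilon\le e$ everywhere. By concavity and integrality, $\varepsilon$ is constant on $[e,j_1]$. As $j_1\ge e+2$, Lemma 1(3) applies at $j=e$. It gives $S'$ with

$$k:=\operatorname{rank}T^{S'}\le\rho_T(e)\le e(s+1).$$

It remains to improve this to $k\le e$. Let $X_0=\ker T^{S'}$, and take a generic $v$ with $k$ rows. A profile increases strictly until it reaches its final value, so $(v\otimes I)T^{S'}$ has rank $k$ and kernel $X_0$. In particular, $\ker(v\otimes I)T\subseteq X_0$.

The restriction $T|_{X_0}$ has rank at least $Ns-\Delta-k$, and $k\le N-\Delta-k$. By Lemma 1(2), $(v\otimes I)T|_{X_0}$ has rank at least $ks$. Hence $\rho_T(k)\ge k+ks$, that is, $k\le\varepsilon(k)\le e$. $\square$

Theorem 2 is the case $E=\mathbb C^N$, $\Delta=0$ of the next statement. The rank deficit $\Delta$ is needed for the induction.

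**Lemma 3 (Compression with a deficit).** *Let $\dim E\le N$ and $\dim M=m\ge1$. Let $W:E\otimes M\to\mathbb C^N\otimes Y$ have rank at least $Nm-\Delta$. If*

$$r\ge m^3\qquad\text{and}\qquad\Delta+r+m^5\le N, \tag{3}$$

*then $W[v,u]$ is injective for generic $u:\mathbb C^r\to E$ and $v\in\mathbb C^{r\times N}$.*

*Proof.* Injectivity is an open condition, so one pair $(u,v)$ suffices. We use induction on $m$. For a nonzero subspace $S\subseteq M$, put

$$s=\dim S,\qquad q=s(m-s),\qquad W_S=W|_{E\otimes S}.$$

Since $\dim E\le N$, we have $\operatorname{rank}W_S\ge Ns-\Delta$. Call $S$ *tight* if

$$\rho_{W_S}(r-q)<rs+q .$$

By Lemma 1(2), $M$ itself is not tight. So Case 1 below includes the base case $m=1$.

*Case 1: no subspace is tight.* For fixed $S$, consider the closed set

$$\Sigma_S=\{v\in\mathbb C^{r\times N}:\operatorname{rank}\,(v\otimes I)W_S<rs+q\}.$$

Suppose it had an irreducible component of codimension at most $q$. Then all but $q$ of the matrix entries would be algebraically independent on that component. Its projection to some set of $r-q$ rows would therefore be dominant. At a generic point of the component, those rows alone would give rank $\rho_{W_S}(r-q)\ge rs+q$, a contradiction. So $\Sigma_S$ has codimension greater than $q$.

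The subspaces $S$ of dimension $s$ form a Grassmannian of dimension $q$. Hence the union of all the sets $\Sigma_S$ has positive codimension. Fix $v$ outside it, and put $\mathcal K=\ker(v\otimes I)W$ and $\ell=\dim E$. Then

$$\dim\bigl(\mathcal K\cap(E\otimes S)\bigr)\le s(\ell-r)-q\qquad\text{for every }S\ne0. \tag{4}$$

In particular, $\ell\ge r$.

A tensor $\xi\in E\otimes M$ of rank $s$ lies in $C_\xi\otimes S_\xi$ for unique $s$-dimensional subspaces $C_\xi$ and $S_\xi$. By (4), the points of rank $s$ in $\mathbb P(\mathcal K)$ form a set of dimension less than $s(\ell-r)$. An $r$-dimensional subspace $C\subseteq E$ satisfies $\xi\in C\otimes M$ exactly when $C\supseteq C_\xi$, a condition of codimension $s(\ell-r)$. A generic $C$ therefore has $\mathcal K\cap(C\otimes M)=0$. Take $u$ with image $C$.

*Case 2: some $S$ is tight.* Then $0<s<m$. Put $e=q(s+1)-1$ and $j_0=r-q$. Tightness says that $\rho_{W_S}(j_0)\le j_0s+e$. From $q\le m^2/4$ and $s+1\le m$ we get

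$$q(s+2)\le m^3\le r,\qquad 2(e+1)(s+1)\le m^4 .$$

The first inequality gives $j_0>e$. The second, with (3), gives the remaining hypothesis of Lemma 2. So there is an $s$-dimensional $S'\subseteq Y$ for which the induced map $E\otimes S\to\mathbb C^N\otimes(Y/S')$ has rank at most $e$.

It follows that the subspace

$$E_0=\{x\in E: W(x\otimes S)\subseteq\mathbb C^N\otimes S'\}$$

has codimension at most $es$ in $E$. The restriction of $W$ to $E_0\otimes M$ has rank at least $Nm-\Delta'$, where $\Delta'=\Delta+esm$. It is block triangular, with diagonal blocks

$$W':E_0\otimes S\to\mathbb C^N\otimes S',\qquad W'':E_0\otimes(M/S)\to\mathbb C^N\otimes(Y/S').$$

Restricting to $E_0\otimes S$ loses at most $N(m-s)$ in rank, and taking the quotient by $\mathbb C^N\otimes S'$ loses at most $Ns$. Thus

$$\operatorname{rank}W'\ge Ns-\Delta',\qquad\operatorname{rank}W''\ge N(m-s)-\Delta'.$$

Let $t=\max(s,m-s)$. Since $q\le m(m-t)$, we have

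$$esm\le m^4(m-t)\le m^5-t^5 .$$

Hence $\Delta'+r+t^5\le N$, and the induction hypothesis applies to both blocks. For generic $v$ and $u:\mathbb C^r\to E_0$, both $W'[v,u]$ and $W''[v,u]$ are injective. So is the block triangular map $W[v,u]$. $\square$

The dimension of $Y$ plays no role in Theorem 2. This is what allows arbitrary measurements and discarding between queries.

## Algebraic rigidity of depth with memory

A singular query absorbs part of the state. The compression theorem implies that a protocol with small memory cannot steer all of the remaining state into the absorbed subspace.

**Lemma 4 (Survival).** *Fix a protocol with memory $m$, where $N\ge2m^5$, and put $r=m^3$. For generic $Z=uv$ of rank $r$, the following holds at every query vertex. If a vector $\xi$ arrives there and $(Z\otimes I)\xi\ne0$, then some continuation to a leaf, with every query replaced by $Z$, maps $\xi$ to a nonzero vector.*

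*Proof.* At a query vertex, let $K_i$ be the maps leading to query vertices and $K'_j$ the maps leading to leaves. Define

$$W\zeta=\bigoplus_iK_i\zeta\ \oplus\ \bigoplus_j|0\rangle\otimes K'_j\zeta .$$

This is an isometry from $\mathbb C^N\otimes\mathbb C^m$ into a space of the form $\mathbb C^N\otimes Y$. We have $r\le N-m^5$, and the tree is finite. By Theorem 2, a generic pair $(u,v)$ makes $W[v,u]$ injective at all query vertices simultaneously.

The nonzero vector $\zeta=(Z\otimes I)\xi$ lies in the image of $u\otimes I$. Hence either $K'_j\zeta\ne0$ for some $j$, or $(v\otimes I)K_i\zeta\ne0$ for some $i$. In the first case we are done. In the second, $(Z\otimes I)K_i\zeta\ne0$ because $u$ is injective, and we repeat the argument at the next vertex. $\square$

As in [3], let $\mathcal F_L$ be the space of restrictions to $\mathrm U(N)$ of polynomials of bi-degree $(L,L)$ in $(U,\overline U)$. A function has *genuine balanced degree $L$* if it lies in $\mathcal F_L\setminus\mathcal F_{L-1}$. For a scalar or matrix polynomial $A$, define the polynomial $A^\#(Z)=A(Z^\dagger)^\dagger$. On $\mathrm U(N)$ it satisfies $A(U)^\dagger=A^\#(U^{-1})$.

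**Theorem 3 (Degree rigidity with memory).** *Let $N\ge2m^5$ and $L\ge1$. Consider a protocol with memory $m$ and $D=1$ whose records all have length $L$. Then some record probability $p_\alpha$ has genuine balanced degree exactly $L$.*

*Proof.* Put $r=m^3\le N/2$. Some edge at the root prepares a nonzero vector, and a generic $Z$ of rank $r$ does not annihilate it. By Lemma 4, some amplitude $A=A_\alpha$ is not identically zero on matrices of rank $r$. Neither is $A^\#$.

Clearly $|A|^2\in\mathcal F_L$. If $|A|^2\in\mathcal F_{L-1}$, then on $\mathrm{GL}_N(\mathbb C)$ there is an identity

$$A(Z)\,A^\#(Z^{-1})=B(Z,Z^{-1}), \tag{5}$$

with $B$ of bi-degree $(L-1,L-1)$. For invertible $g,h$, substitute

$$Z_t=g\,\operatorname{diag}(t^{-1}I_r,\ I_{N-2r},\ tI_r)\,h .$$

Multiply (5) by $t^{2L}$ and let $t\to0$. The right side tends to $0$. The left side tends to

$$A(g\Pi_+h)\,A^\#(h^{-1}\Pi_-g^{-1}),$$

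where $\Pi_+$ and $\Pi_-$ project onto the first and last $r$ coordinates. Both factors are nonzero regular functions on the irreducible variety $\mathrm{GL}_N\times\mathrm{GL}_N$. Their product cannot vanish identically, a contradiction. $\square$

For $m=1$ the hypothesis is $N\ge2$, as in [3]. In our model one cannot ask for rigidity of every record, since some records can have probability zero.

## Unbounded-depth classification

We now pass from probabilities to transformations. A *word of length $L$* on $\mathbb C^D$ is a product

$$W_L(U\otimes I_s)W_{L-1}\cdots W_1(U\otimes I_s)W_0,\qquad W_j\in\mathrm U(D), \tag{6}$$

where $D=Ns$ if $L\ge1$. A word of length $0$ is a constant unitary. For $D=N$, the words are exactly the circuits of the raw model.

**Theorem 4 (Classification of exact transformations).** *Let $N\ge2m^5$ and $D\ge N$. Suppose a protocol with memory $m$ implements $\Phi:\mathrm U(N)\to\mathrm U(D)$. Then $\Phi$ is, up to a phase, a word of some length $L$. Every $A_\alpha$ is a constant multiple of that word. In particular, every possible record makes exactly $L$ queries.*

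No regularity of $\Phi$ is assumed. The following normal form supplies it, for any memory.

**Lemma 5 (Polynomial normal form).** *Suppose a protocol implements $\Phi$. Then there are a homogeneous matrix polynomial $P$ with coprime entries, and scalar polynomials $g_\alpha$, such that:*

1. *$A_\alpha=g_\alpha P$ for every record;*
2. *on $\mathrm U(N)$, the matrix $P(U)$ is unitary and equals $\Phi(U)$ up to a phase;*
3. *if $\deg P\ge1$, then $\operatorname{rank}P(Z)\le\frac DN\operatorname{rank}Z$ for every $Z$.*

*Proof.* By (2), every $A_\alpha(U)$ is a scalar multiple of $\Phi(U)$. Choose a possible record and divide its operator by the greatest common divisor of its entries. Call the result $P$, and let $d$ be its degree. Every $A_\alpha$ is proportional to $P$ on a Zariski-dense set. So $A_\alpha=g_\alpha P$ with $g_\alpha$ rational, and coprimality makes $g_\alpha$ a homogeneous polynomial.

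Trace preservation extends to the identity

$$\Bigl(\sum_\alpha g_\alpha(Z)\,g_\alpha^\#(Z^{-1})\Bigr)\,P^\#(Z^{-1})\,P(Z)=I\qquad\text{on }\mathrm{GL}_N .$$

The invertible regular functions on $\mathrm{GL}_N$ are the nonzero multiples of integer powers of $\det$. The scalar in parentheses is invertible and homogeneous of degree $0$, so it is a positive constant. After rescaling $P$, we obtain (2) and the identity $P(Z)^{-1}=P^\#(Z^{-1})$. The function $\det P$ is also invertible, so it is a nonzero multiple of $(\det Z)^{dD/N}$.

For (3), write a matrix of rank $r$ as the value at $t=0$ of $Z_t=g\operatorname{diag}(I_r,tI_{N-r})h$, with $g,h$ invertible. Let $t^{a_1},\dots,t^{a_D}$ be the invariant factors of $P(Z_t)$ over $\mathbb C[[t]]$. The inverse $P^\#(Z_t^{-1})$ has a pole of order at most $d$, so $a_i\le d$ for all $i$. The determinant gives $\sum_ia_i=dD(N-r)/N$. Hence at least $D(N-r)/N$ of the $a_i$ are positive, and $\operatorname{rank}P(Z_0)\le Dr/N$. $\square$

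*Proof of Theorem 4.* We show by induction on the height of the tree that $P$ is a word and that all $g_\alpha$ are constant. If no nonzero edge leads from the root to a query vertex, all $A_\alpha$ are constant and we are done.

Otherwise, let $K:\mathbb C^D\to\mathbb C^N\otimes\mathbb C^m$ be the map on any such edge. Summing over the records that begin with it gives

$$K^\dagger K=\sum_\alpha A_\alpha(U)^\dagger A_\alpha(U)=cI,\qquad c>0 .$$

In particular, $\rho_K(N)=D$.

Put $r=m^3$, and take $Z=uv$ generic of rank $r$. If $P(Z)x=0$, then every record annihilates $x$, and Lemma 4 gives $(v\otimes I)Kx=0$. Conversely, $(v\otimes I)K\ne0$, so Lemma 4 provides a record $\beta$ beginning with $K$ such that

$$A_\beta(Z)=g_\beta(Z)P(Z)\ne0. \tag{7}$$

This operator factors through $(v\otimes I)K$. Therefore $P(Z)$ and $(v\otimes I)K$ have the same kernel, and

$$\operatorname{rank}P(Z)=\rho_K(r)\le rm=m^4<D .$$

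So $P$ is not constant. Lemma 5(3) now gives $\rho_K(r)\le rD/N$.

The profile $\rho_K$ is concave, with $\rho_K(0)=0$ and $\rho_K(N)=D$, and $0<r<N$. It must therefore be linear, and its slope $s=D/N$ is an integer. Lemma 1(3), with $j=0$, shows that the image of $K$ lies in $\mathbb C^N\otimes S'$ for an $s$-dimensional subspace $S'\subseteq\mathbb C^m$. Thus

$$K=\sqrt c\,(I\otimes\iota)\,W_0$$

for an isometry $\iota:\mathbb C^s\to\mathbb C^m$ and a unitary $W_0\in\mathrm U(D)$.

Take the subtree at the end of this edge, omit its first query, and precompose its first maps with $I\otimes\iota$. The result is a protocol of smaller height, whose operators $A'_\alpha$ satisfy

$$A_\alpha(U)=\sqrt c\,A'_\alpha(U)\,(U\otimes I_s)\,W_0 .$$

It implements $\Phi(U)W_0^{-1}(U^{-1}\otimes I_s)$. By induction, all $A'_\alpha$ are constant multiples of one word. Hence all records beginning with $K$ have operators that are constant multiples of one word $Q$.

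By Lemma 5(1), $Q=gP$ for a polynomial $g$. Since $\det Q$ is a multiple of a power of the irreducible polynomial $\det$, so is $g$. By (7), $Q$ is nonzero at a singular matrix. So $g$ is constant, $P$ is a word, and $g_\alpha$ is constant for every record beginning with $K$.

This applies to every nonzero edge from the root to a query vertex. A record with no query has a constant operator, which must vanish because $\deg P\ge1$. $\square$

**Corollary 5 (Memory cost of exact inversion).** *Let $N\ge3$. A protocol with memory $m$ that implements $U^{-1}$, $U^{\mathsf T}$ or $\overline U$ satisfies $2m^5>N$, whatever its number of queries. If $U$ acts on $n$ qubits and the memory consists of $a$ qubits, then $a\ge n/5$.*

*Proof.* Up to constants, the polynomials $P$ of Lemma 5 for these three maps are $\operatorname{adj}Z$, $Z^{\mathsf T}$ and $(\operatorname{adj}Z)^{\mathsf T}$. If $N\ge2m^5$, then $P$ is a word of positive length. At $Z=xy^{\mathsf T}$ such a word equals

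$$\Bigl(\prod_{j=1}^{L-1}y^{\mathsf T}W_jx\Bigr)\,W_Lx\,y^{\mathsf T}W_0 .$$

For generic $x,y$ this is nonzero, and its kernel depends only on $y$. But the adjugate vanishes on matrices of rank one when $N\ge3$, and the kernel of $Z^{\mathsf T}=yx^{\mathsf T}$ varies with $x$. So $2m^5>N$. For qubits this reads $5a+1>n$, that is, $5a\ge n$. $\square$

Theorem 4 fails at $m=N$. There one can park the input in the memory, make a query, and discard its output. This implements the identity with one query, and the identity is not a word of length one. Thus the number of memory qubits at which the classification first fails lies between $n/5$ and $n$.

The absorption argument cannot be pushed beyond $m=N$ using injectivity alone. The Faddeev–LeVerrier recursion

$$B_0=I,\qquad B_j=ZB_{j-1}-\tfrac1j\operatorname{tr}(ZB_{j-1})\,I\quad(1\le j<N)$$

is a circuit on $\mathbb C^N\otimes\mathbb C^N$ with invertible gates. It ends in $ZB_{N-1}=(-1)^{N-1}\det(Z)\,I$, so every singular $Z$ absorbs its state completely. Its gates are in general not unitary.

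## Minimal-depth obstruction

At the smallest possible depth, unitarity forces a much larger memory. In this section a *unitary circuit* is a word (6) on $\mathbb C^N\otimes\mathbb C^m$. Its ancilla starts in a fixed pure state and is discarded only at the end, so every ancilla is counted.

**Theorem 6 (Exponential memory at minimal depth).** *Let $N\ge2$. A unitary circuit that implements $\overline U$ with $N-1$ queries has ancilla dimension*

$$m\ \ge\ \frac1{N^2}\binom N{\lfloor N/2\rfloor}^2\ \ge\ \frac{4^N}{N^4}.$$

*Ancilla dimension $4^N$ suffices. For $N=2^n$, the least number of ancilla qubits therefore lies between $2^{n+1}-4n$ and $2^{n+1}$.*

Landsberg and Ressayre obtained a bound of similar size for regular determinantal representations of the determinant, assuming equivariance [17]. Here no symmetry is assumed. We show that unitarity determines the Gram matrix of every intermediate state.

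*Proof.* By Lemma 5 and a comparison of degrees, the circuit maps $x\otimes|0\rangle$ to $(\operatorname{adj}Z)^{\mathsf T}x\otimes\eta$ for a constant unit vector $\eta$. Apply it to half of a maximally entangled state $\Omega$, and then query the other half. Since

$$\bigl((\operatorname{adj}Z)^{\mathsf T}\otimes Z\bigr)\Omega=\det(Z)\,\Omega,$$

we obtain a space $H$ of dimension $N^2m$, unitaries $G_j$, and states

$$\psi_{j+1}(Z)=G_j(Z\otimes I)\psi_j(Z)\qquad(0\le j<N), \tag{8}$$

where $\psi_0$ and $\psi_N/\det$ are constant unit vectors. We claim that $\dim H\ge\binom Nj^2$ for every $j$.

*Step 1: the states are linear in the minors.* The polynomial $\psi_j$ is homogeneous of degree $j$. Running (8) backwards shows that it is also $\det Z$ times a polynomial in $Z^{-1}$. For generic $Z,x,y$, the matrix $(Z+txy^\dagger)^{-1}$ stays bounded as $t\to\infty$, while $\det(Z+txy^\dagger)$ is affine in $t$. Hence $\psi_j$ is affine along every rank-one direction.

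It follows that $\psi_j(\sum_it_ix_iy_i^\dagger)$ is multi-affine and homogeneous of degree $j$ in the $t_i$. So $\psi_j$ vanishes on matrices of rank less than $j$, and

$$\psi_j\Bigl(\sum_{i=1}^{j+1}x_iy_i^\dagger\Bigr)=\sum_{l=1}^{j+1}\psi_j\Bigl(\sum_{i\ne l}x_iy_i^\dagger\Bigr). \tag{9}$$

Moreover, $\psi_j(\sum_{i=1}^jx_iy_i^\dagger)$ is multilinear and alternating in the $x_i$, and separately in the $\bar y_i$. It therefore equals

$$T_j\bigl((x_1\wedge\dots\wedge x_j)\otimes(\bar y_1\wedge\dots\wedge\bar y_j)\bigr)$$

for a linear map $T_j:\Lambda^j\mathbb C^N\otimes\Lambda^j\mathbb C^N\to H$.

*Step 2: a conservation law.* Let $j<N$ and $Z=\sum_{i=1}^jx_iy_i^\dagger$, with the $x_i$ independent. Since $\psi_{j+1}(Z)=0$, we have $(Z\otimes I)\psi_j(Z)=0$. Thus

$$(y_0^\dagger\otimes I)\,\psi_j(Z)=0\qquad\text{whenever }y_0\in\{y_1,\dots,y_j\}. \tag{10}$$

The left side of (10) is therefore alternating in all of $\bar y_0,\dots,\bar y_j$.

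Fix orthonormal bases $(x_a)$ and $(y_b)$. For subsets $\mathsf A,\mathsf B\subseteq\{1,\dots,N\}$ of equal size, put $Z_{\mathsf A,\mathsf B}=\sum_{a\in\mathsf A}x_ay_{\pi(a)}^\dagger$, where $\pi:\mathsf A\to\mathsf B$ is a bijection. For $|\mathsf A|=j$ and $|\mathsf B|=j+1$, define

$$\tau_j(\mathsf A,\mathsf B)=\bigl\|(y_b^\dagger\otimes I)\,\psi_j(Z_{\mathsf A,\mathsf B\setminus b})\bigr\|^2,\qquad b\in\mathsf B .$$

By the alternating property, this depends on neither $b$ nor the bijection. For $|\mathsf A|=|\mathsf B|=j$ with $1\le j\le N-1$, we have

$$\sum_{b\notin\mathsf B}\tau_j(\mathsf A,\mathsf B\cup b)=\|\psi_j(Z_{\mathsf A,\mathsf B})\|^2=\sum_{a\in\mathsf A}\tau_{j-1}(\mathsf A\setminus a,\mathsf B). \tag{11}$$

The first equality expands the norm in the basis $(y_b)$ and uses (10). For the second, unitarity of $G_{j-1}$ gives

$$\|\psi_j(Z_{\mathsf A,\mathsf B})\|^2=\sum_{a\in\mathsf A}\bigl\|(y_{\pi(a)}^\dagger\otimes I)\,\psi_{j-1}(Z_{\mathsf A,\mathsf B})\bigr\|^2 .$$

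Expand $\psi_{j-1}$ by (9). By (10), only the term omitting $a$ survives in the $a$-th summand.

*Step 3: the solution is unique.* On functions of subsets of $\{1,\dots,N\}$, define

$$(\mathcal Uf)(\mathsf A)=\sum_{a\in\mathsf A}f(\mathsf A\setminus a),\qquad(\mathcal Df)(\mathsf B)=\sum_{b\notin\mathsf B}f(\mathsf B\cup b).$$

These operators generate the standard action of $\mathfrak{sl}_2$ on the Boolean lattice [18], so the function space splits into irreducible strings. A string of type $k\le N/2$ has one basis vector at each subset size $k,\dots,N-k$. The operators move between consecutive vectors of a string with nonzero coefficients. There is exactly one string of type $0$, and it consists of the functions that depend only on the size of the subset.

Equation (11) reads $(1\otimes\mathcal D)\tau_j=(\mathcal U\otimes1)\tau_{j-1}$. Project it onto the product of a string of type $k$ in $\mathsf A$ and a string of type $l$ in $\mathsf B$. Let $c_j$ be the coefficient of $\tau_j$ there. It is zero unless

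$$k\le j\le N-k\qquad\text{and}\qquad l\le j+1\le N-l. \tag{12}$$

- If $k\ge\max(l,1)$, then for each $j$ in the range (12), the equation at size $j$ makes $c_j$ a multiple of $c_{j-1}$. Since $c_{k-1}=0$, all $c_j$ vanish.
- If $l>k$, then for each $j$ in that range, the equation at size $j+1$ makes $c_j$ a multiple of $c_{j+1}$. Since $c_{N-l}=0$, all $c_j$ vanish.

Only $k=l=0$ remains, so every $\tau_j$ is constant. From $\|\psi_0\|=1$ we get $\tau_0=1/N$, and (11) becomes $(N-j)\tau_j=j\tau_{j-1}$. Hence $\|\psi_j(Z_{\mathsf A,\mathsf B})\|^2=\binom Nj^{-1}$ for every choice of the two bases. Equivalently,

$$\|T_j(\omega\otimes\omega')\|^2=\binom Nj^{-1}\|\omega\|^2\|\omega'\|^2$$

for all decomposable $\omega,\omega'$. This is a polynomial identity in the factors of $\omega,\omega'$ and their complex conjugates, so it polarizes. Decomposable vectors span, and therefore $T_j^\dagger T_j=\binom Nj^{-1}I$. Thus $T_j$ is injective, which proves the claim. Taking $j=\lfloor N/2\rfloor$ and using $\binom N{\lfloor N/2\rfloor}\ge2^N/N$ gives the lower bound.

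*Step 4: the upper bound.* The circuit of [4] encodes the input in $\Lambda^{N-1}\mathbb C^N$ and queries its $N-1$ factors in turn. While factor $j+1$ is queried, the other factors lie in $\Lambda^j\mathbb C^N\otimes\Lambda^{N-2-j}\mathbb C^N$, which has dimension at most $4^N$. Store this space in the ancilla. The re-encodings between queries are fixed isometries on the occupied subspaces, and they extend to unitary gates. $\square$

Taken together, these results show that the raw model describes more than ancilla-free circuits. For $N\ge2m^5$, its words are all the unitary transformations of an $N$-level system that any adaptive protocol can implement exactly, at any depth. Two gaps remain. We do not claim that the exponent $5$ is optimal. We also do not determine the memory cost of exact inversion, which lies between $n/5$ and $O(n2^n)$ qubits: the exponential bound of Theorem 6 is proved only for conjugation by unitary circuits of minimal depth.

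## References

[1] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre, "Data re-uploading for a universal quantum classifier," *Quantum* **4**, 226 (2020).

[2] M. Schuld, R. Sweke, and J. J. Meyer, "The effect of data encoding on the expressive power of variational quantum-machine-learning models," *Physical Review A* **103**, 032430 (2021).

[3] M. Yaghubi Rad and V. Dunjko, "Algebraic and topological limits of unitary-input data re-uploading."

[4] J. Miyazaki, A. Soeda, and M. Murao, "Complex conjugation supermap of unitary quantum maps and its universal implementation protocol," *Physical Review Research* **1**, 013007 (2019).

[5] M. T. Quintino, Q. Dong, A. Shimbo, A. Soeda, and M. Murao, "Probabilistic exact universal quantum circuits for transforming unitary operations," *Physical Review A* **100**, 062339 (2019).

[6] S. Yoshida, A. Soeda, and M. Murao, "Reversing unknown qubit-unitary operation, deterministically and exactly," *Physical Review Letters* **131**, 120602 (2023).

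[7] Y.-A. Chen, Y. Mo, Y. Liu, L. Zhang, and X. Wang, "Quantum algorithm for reversing unknown unitary evolutions," arXiv:2403.04704.

[8] D. Grinko, S. Akibue, M. Studziński, S. Yoshida, M. Murao, and M. Ozols, "Optimal sequential unitary inversion," arXiv:2612.49065.

[9] R. Chen, Z. Tang, L. Zhang, Y. Cao, and X. Wang, "Exact cost of reversing an unknown unitary and resetting the memory," arXiv:2612.44117.

[10] I. S. B. Sardharwalla, T. S. Cubitt, A. W. Harrow, and N. Linden, "Universal refocusing of systematic quantum noise," arXiv:1602.07963.

[11] Z. Chen, "The power of forward-only access to unknown quantum dynamics," arXiv:2612.33389.

[12] Z. Gavorová, M. Seidel, and Y. Touati, "Topological obstructions to quantum computation with unitary oracles," *Physical Review A* **109**, 032625 (2024).

[13] "Optimal quantum circuits for multi-copy unitary complex conjugation," arXiv:2612.18264.

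[14] A. Bisio, G. M. D'Ariano, P. Perinotti, and M. Sedlák, "Memory cost of quantum protocols," *Physical Review A* **85**, 032333 (2012).

[15] H. Derksen and V. Makam, "Polynomial degree bounds for matrix semi-invariants," *Advances in Mathematics* **310**, 44–63 (2017).

[16] P. Belmans, C. Damiolini, H. Franzen, V. Hoskins, S. Makarova, and T. Tajakka, "Projectivity and effective global generation of determinantal line bundles on quiver moduli," arXiv:2210.00033.

[17] J. M. Landsberg and N. Ressayre, "Permanent v. determinant: an exponential lower bound assuming symmetry and a potential path towards Valiant's conjecture," *Differential Geometry and its Applications* **55**, 146–166 (2017).

[18] R. A. Proctor, "Representations of $\mathfrak{sl}(2,\mathbb C)$ on posets and the Sperner property," *SIAM Journal on Algebraic and Discrete Methods* **3**, 275–280 (1982).
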